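\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mge}{\mathrm{mge}}
\newcommand{\mtgc}{\mathrm{mtgc}}
\newcommand{\magc}{\mathrm{magc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BAL}{\textsc{Balanced}}
\newcommand{\PB}{\textsc{Power-Balanced}}

\title{Minimizing Inequity in Facility Location Games in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well deterministic strategyproof mechanisms can minimize the maximum weighted total group cost when one facility is placed in Euclidean space $\R^d$. Guo and Zhou showed that the optimal approximation ratio on the line is $2$, and left higher dimensions open. We prove that the optimal ratio, in the worst case over public group structures, is exactly $\min\{1+\sqrt d,\,3\}$ for every $d$. The upper bound is attained by the \PB{} mechanism and allows arbitrary weights and overlapping groups. The lower bound applies to all deterministic strategyproof mechanisms, without anonymity or continuity. It is approached by sufficiently many large disjoint groups of equal size and weight, so it also settles the maximum total and maximum average group cost objectives.
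\end{abstract}

\tableofcontents

\section{Introduction}
In a facility location game, agents report where they live and a mechanism decides where to build. A site that is good for the population as a whole can still be poor for one of its communities. Marsh and Schilling~\cite{MS} measure this kind of inequity by the \emph{maximum group effect}, the burden on the group that is served worst.

Guo and Zhou~\cite{GZ} take the effect of a group to be the weighted sum of its members' distances to the facility. Their main theorem states that on the line the \BAL{} mechanism is strategyproof and $2$-approximate, for all weights and possibly overlapping groups. No deterministic strategyproof mechanism does better. They close by proposing higher dimensions as a direction for research.

In this paper, we extend their tight bound to Euclidean space of every dimension. The optimal ratio is $2$ on the line, $1+\sqrt2$ in the plane, $1+\sqrt3$ in three dimensions, and $3$ from dimension four onward. Two difficulties arise that are absent on the line. First, a different group may decide each coordinate, and groups of different total weight have to be compared across coordinates. Second, a lower bound must handle mechanisms that treat agents differently, since useful mechanisms read the group labels.

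\subsection{Related Work}
Approximate mechanism design for facility location began with Procaccia and Tennenholtz~\cite{PT}; see~\cite{survey} for a survey. Zhou, Li and Chan~\cite{ZLC} studied the maximum total group cost ($\mtgc$) and maximum average group cost ($\magc$) on the line. They proved that the median of the largest group is $3$-approximate, and gave a lower bound of $2$. The factor $2$ was later attained in~\cite{ACSWX,LPWZ}, and for weighted groups in~\cite{GZ}. We know of no earlier deterministic lower bound above $2$ for these objectives in Euclidean space, and of no upper bound below $3$ for $d\ge2$.

In higher dimensions, the coordinate-wise median has been analyzed for the social cost and for $p$-norms of the individual costs~\cite{GH,GJ,CLW,Hastings}. These objectives are symmetric in the agents, whereas group effects are not. Hastings and Ivkov~\cite{HI} prove lower bounds for randomized mechanisms under the maximum cost.

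Our lower bound belongs to the line of structural results that starts with Moulin~\cite{Moulin} and Border and Jordan~\cite{BJ}. Kim and Roush~\cite{KR} characterized the continuous anonymous strategyproof mechanisms in the plane. Peters, van der Stel and Storcken~\cite{PSS} showed that continuity there is equivalent to convexity of the range. The closest work is by Jia~\cite{Jia}, who extends this equivalence to every finite dimension. Jia also proves that unanimous, anonymous, translation-equivariant strategyproof mechanisms with bounded individual influence are coordinate-wise order statistics, and shows that the median is optimal without anonymity in the large-population limit. We need a rigidity statement for a fixed population and without anonymity, and we prove it directly.

\paragraph{Roadmap} Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:upper} presents the mechanism and its guarantee. Section~\ref{sec:lower} proves the matching lower bound, using a structural theorem whose full proof is in Appendix~\ref{app}.

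\section{Model and Contributions}\label{sec:model}
\subsection{Facility Location Games}
The agents form the set $N=[n]=\{1,\dots,n\}$. Agent $i$ has a private location $x_i\in\R^d$, and $x=(x_1,\dots,x_n)$ is the profile. There are $m$ nonempty groups $G_1,\dots,G_m\subseteq N$, which may overlap, with weights $w_1,\dots,w_m>0$. (Groups of weight zero can be discarded.) The groups and weights are public. We call $W_j=w_j|G_j|$ the \emph{mass} of group $j$.

A mechanism is a map $f:(\R^d)^n\to\R^d$, which may depend on the groups and weights. All mechanisms in this paper are deterministic. The cost of agent $i$ is the Euclidean distance $\|f(x)-x_i\|$.

\begin{definition}[Strategyproofness]
A mechanism $f$ is strategyproof (SP) if $\|f(x)-x_i\|\le\|f(x_i',x_{-i})-x_i\|$ for all $x$, $i$ and $x_i'$.
\end{definition}

\subsection{Maximum Group Effect}
We use the weighted total group cost of~\cite{GZ}:
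\[
E_j(y)=w_j\sum_{i\in G_j}\|x_i-y\|,\qquad
\mge(x,y)=\max_{j\in[m]}E_j(y),\qquad
\OPT(x)=\min_{y\in\R^d}\mge(x,y).
\]
The choice $w_j=1$ gives $\mtgc$, and $w_j=1/|G_j|$ gives $\magc$.

\begin{definition}[Approximation Ratio]
The approximation ratio of $f$ is the least $\rho$ such that $\mge(x,f(x))\le\rho\cdot\OPT(x)$ for every profile $x$.
\end{definition}

\subsection{Our Contribution}
Let $\rho_d=\min\{1+\sqrt d,\,3\}$.

\begin{theorem}\label{thm:main}
Let $d\ge1$.
\begin{enumerate}
\item For every choice of groups and weights, there is an SP mechanism in $\R^d$ with approximation ratio at most $\rho_d$.
\item For every $\varepsilon>0$ there are $m$ and $s$ such that, for $m$ disjoint groups of $s$ agents with unit weights, every SP mechanism in $\R^d$ has approximation ratio at least $\rho_d-\varepsilon$.
\end{enumerate}
\end{theorem}

\paragraph{One Family of Mechanisms.} In each coordinate, \PB{} compares the margins by which groups favor the two sides, after multiplying each margin by a power of the group's mass. The exponent grows with the dimension. From dimension four onward, only the heaviest group is consulted.

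\paragraph{Unconditional Lower Bounds.} For large equal groups, we show that any SP mechanism with ratio at most $3$ can be replaced, at no loss, by one that holds a separate vote on each coordinate of some orthonormal basis. A probabilistic construction then defeats every such system of votes.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
\textbf{Dimension} & \textbf{Exponent in \PB} & \textbf{Tight ratio} & \textbf{Source}\\
\midrule
$d=1$ & $2$ & $2$ & \cite{GZ,PT}\\
$d=2$ & $2+\sqrt2$ & $1+\sqrt2$ & this paper\\
$d=3$ & $4+2\sqrt3$ & $1+\sqrt3$ & this paper\\
$d\ge4$ & heaviest group only & $3$ & this paper\\
\bottomrule
\end{tabular}
\caption{Optimal deterministic ratios, in the worst case over groups and weights.}
\end{table}

\section{Single-Facility Mechanism Design}\label{sec:upper}
For $S\subseteq N$, define the \emph{margin} of group $j$ by
\[
\zeta_j(S)=\frac{|G_j\cap S|-|G_j\setminus S|}{|G_j|}.
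\]

\begin{mechanism}[\PB]\leavevmode
\begin{enumerate}
\item If $d\le3$, let $r=2/(2-\sqrt d)$ and $\Phi(S)=\max_j W_j^{\,r}\zeta_j(S)$. If $d\ge4$, fix a group $j^*$ of maximum mass and let $\Phi(S)=\zeta_{j^*}(S)$.
\item Call $S$ \emph{winning} if $\Phi(S)\ge\Phi(N\setminus S)$.
\item Output the point $y$ with coordinates $y_k=\min\{t:\{i:x_{ik}\le t\}\text{ is winning}\}$.
\end{enumerate}
\end{mechanism}

Supersets of winning sets are winning, $N$ is winning, and $\emptyset$ is not. Hence $y$ is well defined. For $d\ge4$ the rule is the coordinate-wise version of the largest-group median of~\cite{ZLC}, and its analysis below is a direct adaptation of theirs. For $d\le3$ it is a reweighting of the rule of~\cite{GZ}.

\begin{proposition}
If $d\le3$ and all masses are equal, as for $\magc$, then \PB{} applies \BAL{} to each coordinate.
\end{proposition}
\begin{proof}
\BAL{} calls $S$ winning when $\max_jw_j|G_j\cap S|\ge\max_jw_j|G_j\setminus S|$. Since $w_j|G_j\cap S|=W_j(1+\zeta_j(S))/2$, the two conditions agree.
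\end{proof}

\begin{theorem}\label{thm:upper}
For all groups and weights, \PB{} is SP and has approximation ratio at most $\rho_d$.
\end{theorem}
\begin{proof}
\textbf{Strategyproofness.} We have $y_k=\min_{S\text{ winning}}\max_{i\in S}x_{ik}$. With the other reports fixed, $y_k$ is therefore the point nearest to $x_{ik}$ in a fixed interval. A truthful report minimizes the agent's distance in every coordinate at once.

\textbf{Approximation Ratio.} Both $\{i:x_{ik}\le y_k\}$ and $\{i:x_{ik}\ge y_k\}$ are winning, the latter because its complement is not. This is all that we use, and it is preserved by translations, scalings and reflections of the axes. Assume that $y$ is not optimal. We may then suppose that $0$ is optimal and that $y=(a_1,\dots,a_d)$, where $a_k\ge0$ and $\sum_ka_k^2=1$. Put
\[
S_k=\{i:x_{ik}\ge a_k\},\qquad p_i=\sum_{k:\,i\in S_k}a_k^2 .
\]
Let $y^i$ agree with $y$ in the coordinates $k$ with $i\in S_k$, and be zero elsewhere. Then $\|y^i\|^2=p_i$ and $x_i\cdot y^i\ge p_i$. Passing through $y^i$ in the triangle inequality gives
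\begin{equation}\label{eq:point}
\|x_i\|\ge\sqrt{p_i}\ge p_i,\qquad
\|x_i-y\|\le\sqrt{1-p_i}+\sqrt{\|x_i\|^2-p_i}.
\end{equation}
We also have $E_j(y)\le\OPT+W_j$ for every $j$. Write $\E_j$ for the average over $i\in G_j$.

\textbf{Case 1: $d\ge4$.} Each $S_k$ contains at least half of $G_{j^*}$. So $\OPT\ge W_{j^*}\E_{j^*}[p_i]\ge W_{j^*}/2$, and $E_j(y)\le3\,\OPT$ for all $j$.

\textbf{Case 2: $d\le3$.} Let $t_k=\Phi(S_k)$. Since $S_k$ is winning and $\Phi(S)+\Phi(N\setminus S)\ge0$ for all $S$, we have $t_k\ge0$ and
\begin{equation}\label{eq:frac}
\E_j[\one_{S_k}]=\frac{1+\zeta_j(S_k)}2\ge\frac{1-t_kW_j^{-r}}2\qquad\text{for all }j,k.
\end{equation}
Each $S_k$ meets some group, so $\OPT>0$. A common scaling of the weights does not change the mechanism, so we may assume that $\OPT=c:=1/\sqrt d$. Our goal is then $E_j(y)\le1+c$ for all $j$. Set $\beta=2c-1>0$ and $\kappa=2/r=2-\sqrt d$, and note that $(r-1)/r=1/(2c)$.

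\emph{Step 1: bounding the scores.} Fix $k$. Let $\lambda_k=a_k$ and $\lambda_l=a_l^2/(1+a_k)$ for $l\ne k$. These numbers sum to $1$, and
\[
\sqrt{p_i}\ge\sum_l\lambda_l\one_{S_l}(i).
\]
Indeed, if $i\in S_k$ then $\sqrt{p_i}-a_k\ge(p_i-a_k^2)/(1+a_k)$, and otherwise $\sqrt{p_i}\ge p_i/(1+a_k)$. Average this inequality over a group that attains $\Phi(S_k)$, and let $W$ be its mass. By \eqref{eq:point} and \eqref{eq:frac},
\[
c\ge\frac W2\bigl(1+\omega_kW^{-r}\bigr),\qquad\text{where }\ \omega_k=a_kt_k-\sum_{l\ne k}\frac{a_l^2\,t_l}{1+a_k}.
\]
Thus $\omega_k\le W^{r-1}(2c-W)$. The right side is largest at $W=2c(r-1)/r=1$, which is the reason for our choice of $r$. Hence
\begin{equation}\label{eq:omega}
\omega_k\le\beta\qquad\text{for all }k.
\end{equation}
Let $T=\sum_ka_k^2t_k$. Then \eqref{eq:omega} reads $a_k(1+2a_k)t_k\le T+\beta(1+a_k)$, so
\[
T\le\sum_k\frac{a_k\bigl(T+\beta(1+a_k)\bigr)}{1+2a_k}\le\frac{T+\beta(1+c)}{c(1+2c)}.
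\]
The second inequality holds because the summand is concave and increasing in $a_k$, the mean of the $a_k$ is at most $c$, and $dc=1/c$. Since $c(1+2c)-1=\beta(1+c)$, we obtain $T\le1$.

\emph{Step 2: bounding a group's effect.} Fix a group $j$ of mass $W$. If $W\le1$, then $E_j(y)\le c+1$. Otherwise let $\theta=\theta(W)=(W-W^{1-r})/2>0$. By \eqref{eq:frac} and $T\le1$,
\begin{equation}\label{eq:theta}
W\,\E_j[p_i]\ge\theta .
\end{equation}
We claim that
\begin{equation}\label{eq:Y}
W\,\E_j\bigl[\sqrt{1-p_i}\bigr]\le W-\kappa\theta .
\end{equation}
For $d=1$ we have $\sqrt{1-p_i}=1-p_i$ and $\kappa=1$. For $d=3$ we have $\sqrt{1-p_i}\le1-p_i/2$ and $\kappa<1/2$. In both cases \eqref{eq:theta} suffices. For $d=2$, checking the four possible memberships gives
\[
\sqrt{1-p_i}\le1-(1-a_2)\one_{S_1}(i)-(1-a_1)\one_{S_2}(i).
\]
Moreover,
\[
(1-a_2)t_1+(1-a_1)t_2=a_1\omega_1+a_2\omega_2\le\sqrt2\,\beta=\kappa,\qquad 2-a_1-a_2\ge\kappa .
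\]
Now \eqref{eq:frac} shows that the two subtracted terms have total average at least $\kappa(1-W^{-r})/2$, which proves \eqref{eq:Y}.

Consider the planar vector $W\,\E_j\bigl[(\sqrt{p_i},\sqrt{\|x_i\|^2-p_i})\bigr]$. Its length is at most $E_j(0)\le c$, and its first coordinate is at least $\theta$ by \eqref{eq:theta}. So $\theta\le c$, and its second coordinate is at most $\sqrt{c^2-\theta^2}$. With \eqref{eq:point} and \eqref{eq:Y}, this gives
\[
E_j(y)\le H(W):=W-\kappa\,\theta(W)+\sqrt{c^2-\theta(W)^2}.
\]

\emph{Step 3: the worst mass is $1$.} We have $H(1)=1+c$, and $\theta$ is increasing. It remains to show that $H'\le0$ when $W\ge1$ and $\xi:=\theta(W)/c<1$. Differentiation gives $1-\kappa\theta'=\xi/W$, and therefore
\[
H'(W)=\frac\xi W\Bigl(1-\frac{W-\xi}{\kappa\sqrt{1-\xi^2}}\Bigr).
\]
Since $\kappa\theta'\le1$ and $\theta(1)=0$, we have $W\ge1+\kappa c\,\xi$. By Cauchy--Schwarz,
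\[
(1-\kappa c)\,\xi+\kappa\sqrt{1-\xi^2}\le\sqrt{(1-\kappa c)^2+\kappa^2}\le1 .
\]
The last step is equivalent to $\kappa(1+c^2)\le2c$, which holds for $d=1,2,3$. Thus $\kappa\sqrt{1-\xi^2}\le W-\xi$, and $H'\le0$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}
For $d=1$, the second part of Theorem~\ref{thm:main} is the bound of $2$ for the maximum cost of two agents~\cite{PT}. From now on $d\ge2$, and $N$ is partitioned into $m$ groups of size $s$ and weight $1$.

\subsection{Reduction to Coordinate-Wise Voting}
Given a mechanism $g$ and a unit vector $e$, say that a set $S\subseteq N$ \emph{forces} $e$ if $S\ne\emptyset$ and
\[
g(x)\cdot e\ge\min_{i\in S}x_i\cdot e\qquad\text{for every profile }x.
\]
Supersets of forcing sets are forcing.

\begin{theorem}\label{thm:structure}
Let $s>4d$, and suppose that some SP mechanism has ratio $\rho\le3$. Then there are an SP mechanism $g$ of ratio at most $\rho$ and an orthonormal basis $e_1,\dots,e_d$ with the following property. For every $k$ and every $S\subseteq N$, either $S$ forces $e_k$ or $N\setminus S$ forces $-e_k$.
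\end{theorem}

The proof is in Appendix~\ref{app}. We first pass to a limit mechanism that is continuous and commutes with translations. When all agents but one occupy two locations, the outcomes available to the remaining agent form a polytope. The edge directions of these polytopes turn out to be the required basis.

\subsection{Defeating Every Voting System}
Call a family of subsets of $N$ \emph{strong} if it is closed under supersets and contains at least one of $S$ and $N\setminus S$ for every $S$.

\begin{lemma}\label{lem:sets}
For every integer $K\ge1$ there is an $m$ such that the following holds for all large $s$. Let $2\le D\le4$, and let $\W_1,\dots,\W_D$ be strong families. Then there are sets $S_k\in\W_k$ such that some group is disjoint from all of them, and every group $G_l$ satisfies
\begin{equation}\label{eq:cheap}
\frac1s\sum_{i\in G_l}\sqrt{|\{k:i\in S_k\}|}\le1+\frac1K .
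\end{equation}
\end{lemma}
\begin{proof}
Give each agent an independent uniform label $u_i\in[0,1]$. For $z\in\{-K,\dots,K\}^m$, let
\[
S(z)=\bigcup_{l\in[m]}\Bigl\{i\in G_l:\ u_i<\frac12+\frac{z_l}{2K}\Bigr\}.
\]
We choose random vectors $z^k$ so that all events $S(z^k)\in\W_k$ hold together with constant probability. We then lower these vectors in a way that barely changes the law of any one of them.

\textbf{The initial vectors.} Let $Q=1000K$ and $n_t=Q^{K+1-t}$ for $t\in[K]$. For $k\in[D]$ and $t\in\{\pm1,\dots,\pm K\}$, draw $C_{k,t}$ uniformly from $[n_{|t|}]$, all independently. Given these counts, choose uniformly at random pairwise disjoint sets $A_{k,t}\subseteq[m]$ of sizes $C_{k,t}$, together with an index $j$ outside all of them. These choices are independent of the labels. Let $z^k$ equal $t$ on $A_{k,t}$ for each $t$, and $0$ elsewhere.

The law of $z^k$ is invariant under negation. So the law of $S(z^k)$ is invariant under complementation, and $\Pr[S(z^k)\in\W_k]\ge1/2$.

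Suppose for a moment that the $z^k$ were independent. Given the labels, the events $S(z^k)\in\W_k$ would be independent, with probabilities that are nonincreasing in every label. Harris's inequality~\cite{Harris} says that, under a product measure, the expected product of nonnegative nonincreasing functions is at least the product of their expectations. All $D$ events would therefore hold with probability at least $1/16$.

Given the counts, our vectors are distributed as independent ones conditioned on having disjoint supports. The counts are bounded independently of $m$, so the probability of that condition tends to $1$ as $m\to\infty$. Fix $m$ so large that, for our vectors, all $D$ events hold with probability at least $0.05$.

\textbf{The lowered vectors.} Obtain $\tilde z^k$ from $z^k$ by putting $-(t-1)$ on $A_{k',t}$ for all $k'\ne k$ and $t\ge1$, and putting $-K$ at $j$. These entries of $z^k$ were zero, so $\tilde z^k\le z^k$.

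The laws of both vectors are invariant under permutations of $[m]$. They are thus determined by the laws of the numbers of entries of each nonzero value. For $1\le t<K$, the number of entries equal to $-t$ has been shifted by at most $3n_{t+1}$. For $t=K$ it has been shifted by $1$. The shifts are independent of the counts of $z^k$. Hence the total variation distance between the two laws is at most
\[
\sum_{t<K}\frac{3n_{t+1}}{n_t}+\frac1{n_K}\le\frac{3K}Q=0.003 .
\]
Put $S_k=S(\tilde z^k)$. Since $S_k\subseteq S(z^k)$ and $\W_k$ is closed under supersets,
\[
\Pr[S(z^k)\in\W_k,\ S_k\notin\W_k]=\Pr[S(z^k)\in\W_k]-\Pr[S_k\in\W_k]\le0.003 .
\]
So $S_k\in\W_k$ for all $k$ with probability at least $0.038$. By construction, no $S_k$ meets $G_j$.

\textbf{The group averages.} For large $s$, the following holds with probability at least $0.99$: in every group, the fraction of labels below each of the $2K+1$ possible thresholds is within $1/(4K)$ of that threshold. Fix an outcome in which this holds and $S_k\in\W_k$ for all $k$.

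In group $l$, let $\tau_1\ge\dots\ge\tau_D$ be the thresholds $\frac12+\tilde z^k_l/(2K)$ in decreasing order. The sets $S_k\cap G_l$ are nested and $\sqrt D\le2$, so the left side of \eqref{eq:cheap} is at most
\[
\sum_{q=1}^D\bigl(\sqrt q-\sqrt{q-1}\bigr)\Bigl(\tau_q+\frac1{4K}\Bigr)\le\tau_1+\tau_2+\frac1{2K}.
\]
If $l\in A_{k,t}$ for some $k$ and some $t\ge1$, then $\tau_1+\tau_2=1+1/(2K)$. Otherwise all thresholds are at most $1/2$. This proves \eqref{eq:cheap}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ and $K\ge1$ there are $m$ and $s$ such that every SP mechanism has approximation ratio at least $\rho_d/(1+1/K)$.
\end{theorem}
\begin{proof}
Let $D=\min\{d,4\}$, so that $\rho_d=1+\sqrt D$. Take $m$ and $s>4d$ from Lemma~\ref{lem:sets}. Consider an SP mechanism of ratio $\rho\le3$, and take $g$ and $e_1,\dots,e_d$ from Theorem~\ref{thm:structure}.

For $k\le D$, the sets that force $e_k$ or $-e_k$ form a strong family. Lemma~\ref{lem:sets} provides sets $S_k$ in these families and a group $G_j$ that avoids them all. After changing signs of basis vectors, we may assume that $S_k$ forces $e_k$. Define
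\[
x_i=\sum_{k\le D:\ i\in S_k}e_k\quad(i\notin G_j),\qquad
x_i=-\frac1{\sqrt D}\sum_{k\le D}e_k\quad(i\in G_j).
\]
By \eqref{eq:cheap}, $\OPT(x)\le\mge(x,0)\le s(1+1/K)$. On the other hand, $g(x)\cdot e_k\ge1$ for every $k\le D$. Each member of $G_j$ is therefore at distance at least $\sqrt D\,(1+1/\sqrt D)=\rho_d$ from $g(x)$. Hence $\rho\ge\rho_d/(1+1/K)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Theorem~\ref{thm:main}. On groups of equal size, $\mtgc$ and $\magc$ differ only by a constant factor, so the lower bound applies to both.

\begin{corollary}
For each of $\mtgc$ and $\magc$, the optimal ratio of deterministic SP mechanisms in $\R^d$, in the worst case over group structures, is $\min\{1+\sqrt d,\,3\}$.
\end{corollary}

\section{Conclusion and Discussion}
The tight factor $2$ of Guo and Zhou is the first value of the sequence $\min\{1+\sqrt d,3\}$. In dimensions two and three, it pays to balance all groups against one another. From dimension four onward, no deterministic SP mechanism improves in the worst case on consulting the heaviest group alone.

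Our lower bound uses many large groups, and we have not determined the optimal ratio for a fixed number of groups. It also relies on Euclidean projections and on determinism. Other norms and randomized mechanisms are natural next cases.

\appendix
\section{Omitted Proof from Section~\ref{sec:lower}}\label{app}
This appendix proves Theorem~\ref{thm:structure}. We use the following standard facts from convex geometry; see~\cite{Schneider} for background.
\begin{itemize}
\item (Motzkin's theorem.) A closed set in which every point of $\R^d$ has a unique nearest point is convex.
\item The projection onto a closed convex set is the gradient of a $C^1$ function. If its argument changes by $\delta$, its value changes by some $\Delta$ with $\|\Delta\|^2\le\Delta\cdot\delta$.
\item The projection $\Pi$ onto a closed convex cone satisfies $\Pi w\perp(w-\Pi w)$ and $\nabla\|\Pi w\|^2=2\,\Pi w$.
\item For a compact convex set and almost every $y$, the function $q\mapsto y\cdot q$ has a unique maximizer on the set.
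\end{itemize}

We write $z_S$ when all agents in $S$ report $z$. Adding a vector to a profile means adding it to every report. For nonempty $S$, the \emph{option set} $O_S(x_{-S})$ is the range of the mechanism when the reports outside $S$ are fixed. Every SP mechanism $f$ has the following familiar properties (compare~\cite{LSWZ,PSS}).

\begin{description}
\item[(O1)] If $f(x)=y$, then moving $x_i$ to a point $x_i'$ of the segment $[y,x_i]$ leaves the output unchanged. Indeed, the new output $y'$ satisfies $\|y'-x_i'\|\le\|y-x_i'\|$ and $\|y'-x_i\|\ge\|y-x_i\|$, and these imply $y'=y$.
\item[(O2)] The output $f(z_S,x_{-S})$ is a nearest point to $z$ in $O_S(x_{-S})$. To see this, start from any reports and move the members of $S$ to $z$ one at a time. In particular, option sets are closed.
\item[(O3)] If $f$ is continuous, then $O_S(x_{-S})$ is convex and $z\mapsto f(z_S,x_{-S})$ is the projection onto it. Indeed, if $p$ is a nearest point to $z$, then $p$ is the unique nearest point, and so the output, on the open segment $(p,z)$. By continuity it is the output at $z$, and Motzkin's theorem applies. Consequently $f$ is $1$-Lipschitz in each report. Moreover, $f(y+u)=y$ remains true when each $u_i$ is multiplied by its own nonnegative scalar.
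\end{description}

Since $s>4d$, every SP mechanism of ratio at most $3$ also has the following property.
\begin{description}
\item[(U)] If all but at most $d$ agents report $z$, then the output is $z$.
\end{description}
For if the output were $y\ne z$, we could move the exceptional agents to $y$ by (O1). The optimum would then be at most $d\|y-z\|$, while the objective at $y$ would be at least $(s-d)\|y-z\|$.

\subsection{Continuity and Translation Equivariance}
Reports are in \emph{general position} if any $d+1$ or fewer of them are affinely independent. Jia's continuity theorem~\cite{Jia} gives more than the next lemma. We include a short proof of the version that we need.

\begin{lemma}\label{lem:cont}
An SP mechanism $f$ satisfying (U) agrees, on all profiles in general position, with a continuous SP mechanism.
\end{lemma}
\begin{proof}
We show by induction on $|T|$ that $O=O_S(x_T)$ is convex whenever $S=N\setminus T$ is nonempty and $x_T$ is in general position. For $|T|\le d$, property (U) gives $O=\R^d$.

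Let $|T|>d$ and $j\in T$. Write $F(a,z)$ for the output when $j$ reports $a$, the set $S$ reports $z$, and the rest of $T$ is fixed. The range $C$ of $F$ is convex by induction, and $F(z,z)=z$ for $z\in C$.

We first show that for $p\in C$, the range $B$ of $F(p,\cdot)$ contains $[p,q]$ for every $q\in B$. Let $z\in C$ and $y=F(p,z)$. For $z'\in[y,z]$ we have $F(p,z')=y$ by (O1), and agent $j$ could obtain $z'$ by reporting it. So $\|y-p\|\le\|z'-p\|$ for all such $z'$, which gives $(z-y)\cdot(y-p)\ge0$. Now let $z=p+\lambda(q-p)$ with $0<\lambda<1$. The Lipschitz function $\lambda\mapsto\operatorname{dist}(z,B)^2$ has derivative $2(z-y)\cdot(z-p)/\lambda\ge0$ wherever it is differentiable. It vanishes at $\lambda=1$, so it vanishes throughout.

Suppose that $O$ is not convex. Then some point $b$ has a set $P$ of at least two nearest points in $O$. Choose $p\in P$ minimizing $\sum_{j\in T}\|p-x_j\|^2$. Put $u=b-p$ and $y_t=f((p+tu)_S,x_T)$, so that $y_{1/2}=p$.

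For each $j\in T$, (O1) gives $F(p,p+u/2)=p$. By the previous paragraph and (O2), $u\cdot(q-p)\le0$ for all $q\in B$. Hence $F(p,p+tu)=p$ for all $t\ge0$. Agent $j$ can thus obtain $p$, and strategyproofness gives
\[
\|y_t-x_j\|\le\|p-x_j\|\qquad\text{for all }j\in T\text{ and }t\ge0 .
\]
Let $p'\in P$ be a limit point of $y_t$ as $t\downarrow1$, and take $q\in P\setminus\{p\}$. Monotonicity of nearest points gives $u\cdot y_t\ge u\cdot q$ for $t>1$. Also $u\cdot(q-p)=\|q-p\|^2/2>0$. Therefore $p'\ne p$. By the choice of $p$, every $x_j$ with $j\in T$ is equidistant from $p$ and $p'$. These reports then lie on one hyperplane, contradicting general position.

It follows that $f$ is $1$-Lipschitz in $x_i$ whenever $x_{-i}$ is in general position. Two profiles $x,x'$ in general position can be joined by changing one report at a time, through a generic profile arbitrarily close to $x$. This gives $\|f(x)-f(x')\|\le\sum_i\|x_i-x_i'\|$. So the restriction of $f$ to these profiles has a continuous extension, and strategyproofness passes to the extension.
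\end{proof}

Call a mechanism \emph{regular} if it is SP, is continuous, and commutes with translations.

\begin{lemma}\label{lem:regular}
If some SP mechanism has ratio $\rho\le3$, then some regular mechanism has ratio at most $\rho$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cont} and continuity of the objective, there is a continuous SP mechanism $f$ of ratio at most $\rho$. Let $Z_y=\{u:f(y+u)=y\}$. This is a closed cone containing $0$, and the relation $u\in Z_y$ is closed in $(y,u)$. So $y\mapsto\operatorname{dist}(u,Z_y)$ is lower semicontinuous, and by Baire's theorem it is continuous on a dense $G_\delta$ set. Choose a common continuity point $y_0$ for a countable dense set of $u$. The distance is $1$-Lipschitz in $u$, so $y_0$ is a continuity point for every $u$.

Let $f_\varepsilon(x)=(f(y_0+\varepsilon x)-y_0)/\varepsilon$. By Arzel\`a--Ascoli, these maps converge locally uniformly to some $g$ along a sequence $\varepsilon\to0$. The limit is continuous and SP, and has ratio at most $\rho$. Note that $f_\varepsilon(x)=p$ if and only if $x-p\in Z_{y_0+\varepsilon p}$.

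If $g(x)=p$, then closedness of the relation gives $x-p\in Z_{y_0}$. Conversely, let $x-p\in Z_{y_0}$. By the choice of $y_0$, there are $u^\varepsilon\in Z_{y_0+\varepsilon p}$ converging to $x-p$. Then $f_\varepsilon(p+u^\varepsilon)=p$, so $g(x)=p$. Thus $g(x)=p$ exactly when $x-p\in Z_{y_0}$, and $g$ commutes with translations.
\end{proof}

Fix such a mechanism $g$. It satisfies (U). Since $d\ge2$ and $g$ is Lipschitz, the option sets of single agents and of pairs are bounded.

\subsection{Faces of Option Sets}
This subsection applies to any regular mechanism $g$ and any agent $h$ whose option sets are bounded. Let $Z=g^{-1}(0)$. This set is closed, and by (O3) it is invariant under separate nonnegative scalings of the reports. In particular, $g$ is positively homogeneous.

For a profile $v$ of the other agents, let $F_h(y,v)$ be the face of $O_h(v)$ on which $q\mapsto y\cdot q$ is maximized. Listing the report of $h$ first, we have
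\begin{equation}\label{eq:face}
p\in F_h(y,v)\iff g(p+y,v)=p\iff(y,\,v-p)\in Z .
\end{equation}
Define
\[
\Gamma_y(z,v)=\lim_{\lambda\to\infty}g(z+\lambda y,v).
\]
The point $g(z+\lambda y,v)$ maximizes $\lambda y\cdot q-\|q-z\|^2/2$ over $O_h(v)$. So the limit exists and equals the projection of $z$ onto $F_h(y,v)$. The map $\Gamma_y$ is again a regular mechanism. It is a projection in $z$, and it inherits the Lipschitz bounds, translation equivariance and strategyproofness for the other agents.

Call $y$ \emph{generic for $h$} if $F_h(y,v)$ is a single point for every $v$. By continuity of $\Gamma_y$, it suffices to check a countable dense set of $v$. So the nongeneric vectors form a cone of measure zero. For generic $y$, denote the single point by $g^y(v)$. Then $g^y$ is a regular mechanism for the agents other than $h$.

\begin{lemma}\label{lem:polytope}
There is a number $M$, depending only on $d$, with the following property. Partition the agents other than $h$ into nonempty sets $L$ and $R$. For all $a,b\in\R^d$, the set $O_h(a_L,b_R)$ is a polytope with at most $M$ vertices, contained in the ball with diameter $[a,b]$.
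\end{lemma}
\begin{proof}
By translation, it suffices to consider $v=(0_L,w_R)$. For generic $y$, let $\Pi_y(w)=g^y(v)$. By (O3) and homogeneity, $\Pi_y$ is the projection onto a closed convex cone. So $p=\Pi_y(w)$ satisfies $p\perp(w-p)$, and $p$ lies on the sphere with diameter $[0,w]$. The set $O_h(v)$ is the closed convex hull of these points, which proves containment in the ball.

For $\lambda>0$, let $v'=(0_L,(p+\lambda(w-p))_R)$. Scaling in \eqref{eq:face} shows that $p\in O_h(v')$. This set lies in the ball with diameter $[0,p+\lambda(w-p)]$. The point $p$ is on the boundary of that ball, with outer normal $\nu=p-\lambda(w-p)$. Hence $(\nu,v'-p)\in Z$, and scaling back gives $(\nu,v-p)\in Z$. Letting $\lambda\to0$, we obtain $p\in F_h(p,v)$.

Let $p'=\Pi_{y'}(w)$ for another generic $y'$. We have shown that $p\cdot p'\le\min\{\|p\|^2,\|p'\|^2\}$. Therefore $\varphi(w)=\|\Pi_y(w)\|^2-\|\Pi_{y'}(w)\|^2$ satisfies
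\[
|\varphi(w)|\le\|p-p'\|^2,\qquad\nabla\varphi(w)=2(p-p').
\]
Let $w$ maximize $|\varphi|$ on the unit sphere. Since $\varphi$ is homogeneous of degree two, $\nabla\varphi(w)=2\varphi(w)w$. Thus $|\varphi(w)|\le\varphi(w)^2$, and the maximum is either $0$ or at least $1$.

On the unit sphere, the functions $\|\Pi_y(\cdot)\|^2$ are $2$-Lipschitz with values in $[0,1]$. Distinct ones are at uniform distance at least $1$, so their number is bounded in terms of $d$. Each determines $\Pi_y$ through its gradient.
\end{proof}

\subsection{Pivotal Agents}
Return to the mechanism $g$ from Lemma~\ref{lem:regular}, and fix a unit vector $e$. The \emph{level} of a point $q$ is $q\cdot e$. A segment is \emph{vertical} if it is parallel to $e$ or is a single point.

Call $y\in e^\perp$ \emph{$e$-generic for $h$} if $F_h(y,v)$ is a vertical segment for every $v$. Almost every $y\in e^\perp$ is $e$-generic. This follows as before, by considering the orthogonal projections of the sets $O_h(v)$ onto $e^\perp$. For such a $y$, let $I(v)$ be the interval of levels of $F_h(y,v)$.

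For $S\subseteq N\setminus\{h\}$, say that $(t,v)$ has \emph{pattern} $S$ if the agents in $S$ have levels above $t$ and all other agents in $N\setminus\{h\}$ have levels below $t$.

\begin{lemma}\label{lem:pattern}
Let $y$ be $e$-generic for $h$. For pairs $(t,v)$ that have a pattern, whether $t$ is interior to $I(v)$ depends only on the pattern.
\end{lemma}
\begin{proof}
Write $\Gamma=\Gamma_y$. The difference $\Gamma(t'e,v)-\Gamma(te,v)$ is parallel to $e$. As a function of any one $v_i$ it is a difference of projections, and hence a gradient. A gradient field parallel to $e$ depends only on the level of its argument. So the difference depends on $v$ only through the levels $v_i\cdot e$. Now $t$ is interior to $I(v)$ exactly when the difference equals $(t'-t)e$ for all $t'$ near $t$. This property therefore depends only on $t$ and the levels.

Suppose that it holds. Translate so that $t=0$ and $\Gamma(0,v)=0$. By continuity of $\Gamma$, the level $0$ is interior to $I(v')$ for all $v'$ near $v$, so $\Gamma(0,v')\cdot e=0$. Move the agents one at a time by small vectors $\sigma_ie$. Each change $\Delta$ of the output satisfies $\|\Delta\|^2\le\sigma_i\Delta\cdot e=0$, so the output remains $0$.

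For any scalars $\lambda_i>0$, scaling now gives $\Gamma(0,(\lambda_iv_i+\sigma e)_i)=0$ for all small $|\sigma|$. Equivalently, $\Gamma(-\sigma e,(\lambda_iv_i)_i)=-\sigma e$. Hence $0$ is interior to $I((\lambda_iv_i)_i)$. Every vector of levels with the same pattern arises in this way.
\end{proof}

Set $\pi_h(y,S)=1$ if $t$ is interior to $I(v)$ for the pattern $S$, and $\pi_h(y,S)=0$ otherwise. By (U),
\begin{equation}\label{eq:base}
\pi_h(y,S)=0\qquad\text{if }|S|\le1\text{ or }|S|\ge n-2 .
\end{equation}
The next lemma takes the place of anonymity. It relates the influence of two different agents.

\begin{lemma}\label{lem:exchange}
Let $h\ne j$, and partition the other agents into nonempty sets $L$ and $R$. For almost every $(y,y')\in e^\perp\times e^\perp$,
\begin{equation}\label{eq:exchange}
\pi_h(y,R\cup\{j\})-\pi_h(y,R)=\pi_j(y',R\cup\{h\})-\pi_j(y',R).
\end{equation}
\end{lemma}
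\begin{proof}
Let $v=(0_L,e_R)$ and $P(q,q')=\{p:(q,q',v-p)\in Z\}$, where $q$ is the report of $h$ and $q'$ is that of $j$. If $q'$ is generic for $j$, let $A(q')$ be the option set of $h$ at $v$ in the mechanism $g^{q'}$. This set is bounded because the option sets of pairs are bounded. By Lemma~\ref{lem:polytope}, it is a polytope with at most $M$ vertices, and all its levels lie in $[0,1]$. By \eqref{eq:face}, $P(q,q')$ is its face in direction $q$. The symmetric statements hold when $q$ is generic for $h$.

For nonzero integers $k$ and $l$, put $y_k=y+e/k$ and $y_l'=y'+e/l$. A cone of measure zero meets each hyperplane $e^\perp+e/k$ in a null subset of that hyperplane. So by Fubini's theorem, almost every pair $(y,y')$ satisfies the following for all $k$ and $l$.
\begin{itemize}
\item $y$ and $y'$ are $e$-generic, and $y_k$ and $y_l'$ are generic, for $h$ and $j$ respectively.
\item $P(y,y_l')$ and $P(y_k,y')$ are vertical segments.
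\item $P(y_k,y_l')$ is a single point $p_{kl}$.
\end{itemize}
Fix such a pair.

\textbf{Lengths of the segments.} Let $S=R\cup\{j\}$ if $l>0$, and $S=R$ if $l<0$. We claim that $P(y,y_l')$ has length $\pi_h(y,S)$.

Suppose that $\pi_h(y,S)=1$, and let $0<t<1$. For large $\lambda$, the face $F_h(y,(\lambda y_l',v))$ contains a point $p^\lambda$ at level $t$. These points are bounded, and $(y,\ y_l'-p^\lambda/\lambda,\ v-p^\lambda)\in Z$. In the limit, $P(y,y_l')$ contains a point at level $t$. So its length is $1$.

Suppose that $\pi_h(y,S)=0$ and that the segment has positive length. Every point $p$ in its relative interior belongs to $F_h(y,(p+y_l',v))$, and the pattern at level $p\cdot e$ is $S$. The pattern is the same at nearby levels, so this face must be $\{p\}$. Thus in $\Gamma_y$, agent $j$ obtains $p$ by reporting $p+y_l'$. The same holds for $p+\sigma e$ when $|\sigma|$ is small. If $\sigma$ has the sign of $l$, then $p+\sigma e$ is closer to $p+y_l'$ than $p$ is. This contradicts strategyproofness of $\Gamma_y$ and proves the claim.

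By symmetry, $P(y_k,y')$ has length $\pi_j(y',R\cup\{h\})$ if $k>0$, and $\pi_j(y',R)$ if $k<0$.

\textbf{Exchanging the limits.} Fix the signs of $k$ and $l$. For fixed $l$ and large $|k|$, the point $p_{kl}$ equals an endpoint $\alpha_l$ of $P(y,y_l')$, because $A(y_l')$ is a polytope. It is the upper endpoint if $k>0$ and the lower one if $k<0$. Likewise, for fixed $k$ and large $|l|$, it equals an endpoint $\beta_k$ of $P(y_k,y')$.

For each $k$, the points $p_{kl}$ take at most $M$ values. Hence so do the $\alpha_l$, and similarly so do the $\beta_k$. Let $\alpha$ and $\beta$ be values taken infinitely often by these two sequences, and suppose that $\alpha\ne\beta$.

For any $k$ with $\beta_k=\beta$, choose $l$ with $\alpha_l=\alpha$ and $p_{kl}=\beta$. Both points lie in $A(y_l')$, so $y_k\cdot\beta>y_k\cdot\alpha$. Now fix one such $l$. For all large $|k|$, the unique maximizer of $y_k$ on $A(y_l')$ is $\alpha$, so $y_k\cdot\alpha>y_k\cdot\beta$. This is a contradiction.

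Thus both sequences are eventually equal to one point. Call it $p^{++}$, $p^{+-}$, $p^{-+}$ or $p^{--}$ according to the signs of $k$ and $l$. By the computation of the lengths, each side of \eqref{eq:exchange} equals $(p^{++}-p^{-+}-p^{+-}+p^{--})\cdot e$.
\end{proof}

The right side of \eqref{eq:exchange} does not involve $y$. Starting from \eqref{eq:base}, induction on $|S|$ therefore shows that $\pi_h(y,S)$ equals a constant $\pi_h^e(S)$ for almost every $y\in e^\perp$. These constants also satisfy \eqref{eq:exchange}. Call $h$ an \emph{$e$-pivot} if $\pi^e_h(S)=1$ for some $S$, and call $e$ \emph{active} if it has a pivot.

\begin{lemma}\label{lem:pivot}\leavevmode
\begin{enumerate}
\item Suppose that $\pi_h^e(S)=1$. Then $g(x)\cdot e=x_h\cdot e$ whenever $(x_h\cdot e,x_{-h})$ has pattern $S$. Moreover, $S\cup\{h\}$ forces $e$ and $N\setminus S$ forces $-e$.
\item Any two active directions are parallel or orthogonal.
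\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, let $t=x_h\cdot e$. For almost every $y\in e^\perp$, the maximum of $q\mapsto y\cdot q$ on $O_h(x_{-h})$ is attained at level $t$. So this set and its slice at level $t$ have the same orthogonal projection onto $e^\perp$. Its nearest point to $x_h$ is therefore at level $t$.

By (O3), moving a report in direction $e$ never lowers the level of the output. Take any profile and any $t$ below all levels in $S\cup\{h\}$. Lower $h$ to level $t$, and lower the agents outside $S\cup\{h\}$ below $t$. The output is now at level $t$, so its original level was at least $t$. Hence $S\cup\{h\}$ forces $e$. The argument for $N\setminus S$ is symmetric.

For the second part, we first show that an active direction $e$ has at least two pivots. Take an inclusion-minimal $S$ with $\pi_h^e(S)=1$, and let $j\in S$. By \eqref{eq:base}, we may apply \eqref{eq:exchange} with $R=S\setminus\{j\}$. It gives $\pi_j^e(R\cup\{h\})=1$.

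Now let $e$ and $e'$ be active and not parallel. Choose an $e$-pivot $h$ and an $e'$-pivot $h'\ne h$. Levels in the two directions can be prescribed independently, so some profile realizes both pivotal patterns. Move $h$ by a small nonzero vector $\sigma e$. Both patterns persist. By the first part, the change $\Delta$ of the output has $\Delta\cdot e=\sigma$ and $\Delta\cdot e'=0$. Since $\|\Delta\|\le|\sigma|$, we have $\Delta=\sigma e$. Hence $e\cdot e'=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
Consider an option set $O_h(0_L,w_R)$, where $L$ and $R$ partition $N\setminus\{h\}$. It is a polytope by Lemma~\ref{lem:polytope}, or a point by (U) if $L$ or $R$ is empty. Suppose that it has an edge parallel to a unit vector $e$. This edge is the face in direction $y$ for all $y$ in a nonempty relatively open subset of $e^\perp$. Choose an interior level $t\notin\{0,w\cdot e\}$ of the edge. Then $\pi_h^e$ equals $1$ on the pattern at level $t$. So every edge direction is active.

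Take any maximal chain $\emptyset=T_0\subset T_1\subset\dots\subset T_n=N$. Let $q_l$ be the output when $T_l$ reports $w$ and everyone else reports $0$. Then $q_0=0$ and $q_n=w$. If $T_l=T_{l-1}\cup\{h\}$, then $q_{l-1}$ and $q_l$ lie in the same polytope $O_h(0_{N\setminus T_l},w_{T_{l-1}})$. Their difference is thus a linear combination of its edge directions. Since $w$ is arbitrary, the active directions span $\R^d$. By Lemma~\ref{lem:pivot}, they contain an orthonormal basis $e_1,\dots,e_d$.

Finally, fix $e=e_k$ and $S\subseteq N$. Take $w=e$ and a maximal chain that contains $S$. At some step $l$ the level of $q_l$ changes, so the corresponding polytope has an edge that is not orthogonal to $e$. By Lemma~\ref{lem:pivot}, this edge is parallel to $e$. By Lemma~\ref{lem:polytope}, its interior levels lie in $(0,1)$, where the pattern is $T_{l-1}$. Hence $\pi_h^e(T_{l-1})=1$.

By Lemma~\ref{lem:pivot}, $T_l$ forces $e$ and $N\setminus T_{l-1}$ forces $-e$. Since $S$ belongs to the chain, either $S\supseteq T_l$ or $N\setminus S\supseteq N\setminus T_{l-1}$. So $S$ forces $e_k$ or $N\setminus S$ forces $-e_k$. \qed

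\end{document}
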